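# Sublinear-Time and Variance-Reduced Methods for Wasserstein Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to compute an $\epsilon$-optimal policy of a Wasserstein distributionally robust Markov decision process with $S$ states, $A$ actions, $N$ nominal kernels and effective horizon $H$. Grand-Clément and Kroer obtained the bound $\tilde O(NA^{2.5}S^{3.5}\epsilon^{-1.5})$ for fixed $H$. The fast Bellman updates of Yu et al. reduce it to $\tilde O(NAS^2H)$ for type-$q$ balls with the $\ell_q$ metric, $q\in\{1,2,\infty\}$. For these balls we give a randomized algorithm that runs in time $\tilde O(NAS^2+\sqrt N AS^{1.5}H)$. If next states can also be sampled from the nominal kernels, it runs in time $\tilde O(SAH^4\epsilon^{-2})$, so it need not read the whole instance. Lower bounds show that the algorithm is optimal up to logarithms in $N,S,A,\epsilon$ for fixed $H$, and also in $H$ when $q=\infty$ and $S$ is large. We also improve the bounds for the three other Wasserstein setups of Grand-Clément and Kroer.

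## 1 Introduction

The transition probabilities of a Markov decision process (MDP) are usually estimated from data, and a policy tuned to the estimates can perform poorly. *Distributionally robust MDPs* (DR-MDPs) treat the kernel as random and guard against the worst distribution in an ambiguity set (Xu and Mannor, 2010). Yang (2017) takes this set to be a Wasserstein ball around the empirical distribution of $N$ observed kernels.

Such an instance has $NAS^2$ entries, and each Bellman update is a large convex program. Grand-Clément and Kroer (2021, Theorem 4) avoid solving these programs by using a first-order method. For a fixed discount factor and six combinations of metric and type, they find an $\epsilon$-optimal policy in
$$\tilde O\big(NA^{2.5}S^{3.5}\epsilon^{-1.5}\big)\tag{1}$$
operations. For three of the six, which we call *separable*, Yu et al. (2023) compute a Bellman update in quasi-linear time. With discount factor $\lambda$ and $H=(1-\lambda)^{-1}$, value iteration then costs
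$$\tilde O\big(NAS^2H\big).\tag{2}$$
This is the best bound we know of for these setups.

Bound (2) is the cost of reading the instance once per iteration. Our aim is to go below it by reading only a small random part of the instance in most iterations, or in all of them.

**Our contributions**

*A better dependence on the horizon.* In the separable setups we compute an $\epsilon$-optimal policy, with high probability, in $\tilde O(NAS^2+\sqrt NAS^{1.5}H)$ operations. The dependence on $1/\epsilon$ is polylogarithmic. This improves (2) by a factor $\min\{H,\sqrt{NS}\}$, and the total time is nearly linear whenever $H\le\sqrt{NS}$.

*Sublinear time.* If we can also draw next states from the nominal kernels, the same algorithm needs only $\tilde O(SAH^4\epsilon^{-2})$ operations. Both results rest on a new estimator for the change in nature's optimal value between two value vectors. Its error is proportional to the distance between the vectors, and its cost depends only logarithmically on the dimensions. It needs no assumption on the radius or on the smallest transition probability.

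*The other three setups.* For fixed $H$ we obtain $\tilde O(SA\min\{\epsilon^{-4},\,S\epsilon^{-2},\,N(S+A)+A^2\})$. Thus (1) is improved in all six setups.

*Lower bounds.* For fixed $H$, we show that the complexity of the separable setups is $\tilde\Theta(SA\min\{NS,\epsilon^{-2}\})$. For type-$\infty$ balls with the $\ell_\infty$ metric and $S\gtrsim H^2\log(NSA)$, it is $\tilde\Theta(SA\min\{NS,H^4\epsilon^{-2}\})$ in all five parameters.

**Related works**

*Faster algorithms for MDPs.* Sidford et al. (2018) introduced variance-reduced value iteration, together with monotone iterates that certify a policy. Jin et al. (2024) added truncated steps and solved nominal MDPs with $Z$ nonzero transitions in time $\tilde O(Z+SAH^2)$. Jin et al. (2025) obtained $\tilde O(Z+\sqrt{ZSA}\,H)$. We take the monotone truncated iteration from these papers. Their estimators use the linearity of an expectation, whereas here the worst-case kernel changes with the value vector. We also use multilevel Monte Carlo (Giles, 2008) and a binary-tree schedule similar to that of Asi et al. (2021).

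*Robust and distributionally robust MDPs.* Decoupling the actions by bisection on the Bellman value is due to Ho et al. (2018, 2026), and Yu et al. (2023) decompose the Wasserstein update in a related way. We adapt this bisection to noisy evaluations. Wang et al. (2023a,b) use multilevel sampling and variance reduction in robust Q-learning with Kullback–Leibler balls. For $N=1$ and norm balls, Clavier et al. (2024) state a sample bound of $\tilde O(SAH^4\epsilon^{-2})$. They recenter the balls at empirical rows and call a planning oracle whose cost is not counted. We do not use their result; Remark 3 explains why we do not recenter. Asadi et al. (2026) and Zhong and Ye (2026) study strongly polynomial algorithms for robust MDPs. The Wasserstein sets in the latter paper are balls of next-state distributions, which is a different model.

**Notation.** $\Delta(n)$ is the probability simplex in $\mathbb R^n$, and $t^+=\max\{t,0\}$. Inequalities between vectors are componentwise. The notation $\tilde O$ hides powers of the logarithms of $N,S,A,H$, of inverse accuracies and of inverse failure probabilities. The letter $C$ denotes absolute constants.

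## 2 Distributionally Robust MDP

There are $S$ states and $A$ actions. The costs are $c_{sa}\in[0,1]$ and the discount factor is $\lambda\in(0,1)$. At each visit to state $s$, the transition probabilities $y=(y_a)_a\in\mathcal U=\Delta(S)^A$ are drawn from a distribution that nature selects in an ambiguity set. Only the mean of this distribution matters. With $\mathbb B_s$ the set of possible means, the Bellman operators are
$$F^x(v)_s=\max_{y\in\mathbb B_s}\sum_a x_{sa}\big(c_{sa}+\lambda y_a^\top v\big),\qquad F(v)_s=\min_{x_s\in\Delta(A)}F^x(v)_s .$$
They are monotone $\lambda$-contractions in $\ell_\infty$ and map $[0,H]^S$ into itself. Their fixed points are the value $v^x$ of the policy $x$ and the optimal value $v^*\le v^x$. A policy is *$\epsilon$-optimal* if $v^x\le v^*+\epsilon$.

### 2.1 Wasserstein Distributionally Robust MDP

Let $\hat y_{1,s},\dots,\hat y_{N,s}\in\mathcal U$ be the nominal kernels at $s$. We call each $\hat y_{i,sa}\in\Delta(S)$ a *row*. For the Wasserstein ball with metric $\ell_q$, type $p$ and radius $\theta$, the set of means is (Yang, 2017; Grand-Clément and Kroer, 2021)
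$$\mathbb B_s=\Big\{\frac1N\sum_i y_i\ :\ y_i\in\mathcal U,\ \ \frac1N\sum_i\|y_i-\hat y_{i,s}\|_q^p\le\theta^p\Big\}.$$
For $p=\infty$ the constraint is $\|y_i-\hat y_{i,s}\|_q\le\theta$ for every $i$. The six setups behind (1) fall into two groups:

- *separable:* $(q,p)=(1,1),(2,2),(\infty,\infty)$;
- *coupled:* $(q,p)=(1,\infty),(2,\infty),(\infty,1)$.

When $\theta=0$ they all coincide, and we treat the instance as one with $q=p=\infty$.

**Computing an optimal policy.** We count operations on real numbers, including comparisons, elementary functions and uniform random draws. A *query* either reads one entry of a row or draws one state from a row, and counts as one operation. This is the dual access model of Canonne and Rubinfeld (2014). If the kernels are given only as arrays, we first compute cumulative sums in $O(NAS^2)$ operations. After that, a draw costs $O(\log S)$.

## 3 Variance-Reduced Methods for Wasserstein DR-MDP

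The algorithm is value iteration with short steps. Because successive iterates are close, the change in nature's problem can be estimated from few samples. Nature divides its transport budget among the actions, so we track this change for every price of transport at once.

**Profiles.** For a row $\hat y$, a vector $w\in[0,H]^S$ and a price $\gamma\ge0$, let
$$g(\hat y;\gamma,w)=\begin{cases}\max_{y\in\Delta(S)}\ y^\top w-\frac\gamma q\|y-\hat y\|_q^q,& q\in\{1,2\},\\[2pt] \max\{y^\top w:\ y\in\Delta(S),\ \|y-\hat y\|_\infty\le\theta\},&q=\infty.\end{cases}$$
The *profile* of $(s,a)$ is $G_{sa}(\gamma,w)=\frac1N\sum_i g(\hat y_{i,sa};\gamma,w)$. It vanishes at $w=0$, and it is constant in $\gamma$ when $q=\infty$.

We say that $w$ is *prepared* once we have sorted it and computed prefix sums of $w_j$ and $w_j^2$. This costs $O(S\log S)$ and serves all rows.

**Tables.** For an accuracy $\xi\in(0,1]$, put
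$$\gamma_-=\frac{\xi}{2A},\qquad \gamma_+=\frac{SH^2}{\xi},\qquad \Gamma=\{\gamma_-(1+\xi/H)^k:k=0,1,\dots\}\cap[\gamma_-,\gamma_+].$$
The grid $\Gamma$ is never listed, and $\log|\Gamma|=\tilde O(1)$. A *table* is a function on $\Gamma$, stored as a partition into intervals (*pieces*) with a formula $a_0+a_1\gamma+a_2/\gamma$ on each. It is evaluated by binary search. A linear combination of tables with $n$ pieces in total is formed in $\tilde O(n)$ operations, by sorting the breakpoints and accumulating the jumps of the coefficients.

**Algorithm for DR-MDP.** An *$\eta$-update* at $v$ is a policy $x'$ and a vector $U$ such that
$$F^{x'}(v)\le U\le F(v)+\eta .$$

> **Algorithm 1.** Input: $\epsilon\in(0,H)$.
>
> 1. Set $v=(H,\dots,H)$, $u=H$ and $K=\lceil2H\rceil$. Let $x$ be any policy.
> 2. While $u>\epsilon$, run one *epoch*:
>    - Set $\eta=u/(4H)$ and $v^0=v$.
>    - For $k=0,\dots,K-1$, compute an $\eta$-update $(x',U)$ at $v^k$. At each state with $U_s<v^k_s$, set $x_s=x'_s$ and $v_s^{k+1}=\max\{U_s,v_s^k-\eta\}$. At the other states set $v_s^{k+1}=v_s^k$.
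>    - Set $v=v^K$ and halve $u$.
> 3. Output $x$ and $v$.

The following guarantee is the argument of Jin et al. (2024), applied to $F$. We give the proof in Appendix A.

**Proposition 1.** *Algorithm 1 runs $\lceil\log_2(H/\epsilon)\rceil$ epochs. In each epoch, $\epsilon/(4H)<\eta\le1/4$, $v^k\in[0,H]^S$ and $\|v^k-v^{k'}\|_\infty\le|k-k'|\eta$. The output satisfies $v^*\le v^x\le v\le v^*+\epsilon$.*

## 4 Convergence rate for Wasserstein balls

It remains to compute the updates. The main task is to estimate an increment of a profile, which we do in three steps.

1. We write nature's response to a row as mass that it adds plus nominal mass that it keeps. The first part is computed exactly from the prepared vector. Only the second part is sampled.
2. The sampled response must be renormalized. Renormalization moves all coordinates in the same direction, so it costs only the error in the total mass. Hence $m$ draws give an error of order $\|w'-w\|_\infty/\sqrt m$, in any dimension.
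3. We average over the $N$ rows with a multilevel estimator, which avoids multiplying the two sample sizes.

Appendix B gives the details and proves the following.

**Proposition 2.** *Fix $(s,a)$ and prepared vectors $w,w'\in[0,H]^S$ with $\|w'-w\|_\infty\le\rho$.*

*(a) An exact table of $G_{sa}(\cdot,w)$ can be computed in $\tilde O(NS)$ operations.*

*(b) For $\zeta>0$ and $\delta\in(0,1)$, one can compute in $\tilde O(1+\rho^2/\zeta^2)$ operations a table that, with probability at least $1-\delta$, is within $\zeta$ of $G_{sa}(\cdot,w')-G_{sa}(\cdot,w)$ on all of $\Gamma$.*

**Remark 3.** Recentering the ball at an empirical row does not give (b). Take $q=\infty$ and $\theta=2/S$. Let $\hat y$ be uniform on $S/2$ states where $w=0$, and let $w=1$ elsewhere. Then $g=1$. The ball around the empirical distribution of $m$ draws gives at most $2m/S$, since only $m$ coordinates have mass to lose. Our estimator avoids this bias by reading the true probability of each state it draws.

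The next two propositions are proved in Appendices C and D.

**Proposition 4.** *Consider a separable setup, $v\in[0,H]^S$ and $\eta\le1$. Let $\xi=\eta/(C\log(2SH/\eta))$ with $C$ large enough. Suppose that each $G_{sa}(\cdot,\lambda v)$ can be evaluated on $\Gamma$ within $\xi$ in $\tilde O(1)$ operations. Then an $\eta$-update at $v$ can be computed in $\tilde O(SA)$ operations.*

**Proposition 5.** *Consider a coupled setup, $v\in[0,H]^S$ and $\eta\le1$, and let $n=(H/\eta)^2$. With probability at least $1-\delta$, an $\eta$-update at $v$ can be computed in $\tilde O(SA\min\{n^2,\,Sn,\,N(S+A)+A^2\})$ operations.*

Together they give our main result.

**Theorem 6.** *Let $\epsilon\in(0,H)$, $\delta\in(0,1)$ and $M=H^4\epsilon^{-2}$. For every radius $\theta\ge0$, Algorithm 1 can be implemented so that, with probability at least $1-\delta$, it returns an $\epsilon$-optimal policy and a vector within $\epsilon$ of $v^*$. The number of operations, queries included, is*
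$$\tilde O\Big(SA\big[\min\{NS,\,M\}+H\min\{H,\sqrt{NS}\}\big]\Big)\tag{3}$$
*in the separable setups, and*
$$\tilde O\Big(SAH\min\{M^2,\ SM,\ N(S+A)+A^2\}\Big)\tag{4}$$
*in the coupled setups.*

*Proof.* By Proposition 1 there are $\tilde O(H)$ updates, each with $(H/\eta)^2\le16M$. Bound (4) follows from Proposition 5 and a union bound.

For (3), fix an epoch and a pair $(s,a)$. Take $\xi$ from Proposition 4. Put $w^k=\lambda v^k$ and $\zeta=\xi/(1+\lceil\log_2K\rceil)$. At step $k$ we prepare $w^k$ and build an approximation $T^k$ of $G_{sa}(\cdot,w^k)$ as follows.

- Let $k=0$. If $NS\le M$, use the exact table. Otherwise apply Proposition 2(b) to $0$ and $w^0$, with $\rho=H$. The cost is $\tilde O(\min\{NS,M\})$.
- Let $k\ge1$, and let $2^j$ be the largest power of two dividing $k$. If $NS\le4^j$, use the exact table. Otherwise apply Proposition 2(b) to $w^{k-2^j}$ and $w^k$, with $\rho=2^j\eta$, and let $T^k$ be $T^{k-2^j}$ plus this increment. The cost is $\tilde O(\min\{NS,4^j\})$.

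We store $T^k$ as a list of pointers to its summands and do not merge them. Passing from $k$ to $k-2^j$ removes one nonzero binary digit, so the list has at most $1+\lceil\log_2K\rceil$ tables. Thus $T^k$ has error at most $\xi$ and is evaluated in $\tilde O(1)$ operations. Proposition 4 then gives the update.

At most $K/2^j$ steps have a given $j$. The steps $k\ge1$ therefore cost, per pair $(s,a)$,
$$\tilde O\Big(\sum_{j:\,2^j<K}K\min\{2^j,\,NS\,2^{-j}\}\Big)=\tilde O\big(H\min\{H,\sqrt{NS}\}\big).$$
This also covers the preparation of the vectors and the calls to Proposition 4. Summing over pairs and epochs gives (3).

Each call to Proposition 2(b) uses fresh randomness, so its guarantee holds conditionally on the past. A union bound over the $\tilde O(SAH)$ calls and Proposition 1 finish the proof. ∎

Bound (3) is at most $\tilde O(SAH^4\epsilon^{-2})$, because $H^2\le M$. It is also at most $\tilde O(NAS^2+\sqrt NAS^{1.5}H)$. This second bound absorbs the cost of building the samplers, so it improves (2) with the same input format.

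Now fix $H$ and let $\epsilon\le1$. Grand-Clément and Kroer note that longer epochs bring (1) close to $\tilde O(NA^2S^3/\epsilon)$. Bound (4) never exceeds this limit, up to logarithms. Use its second term when $\epsilon\ge1/(NAS)$ and its third term otherwise.

**Remark 7.** Unlike the methods behind (1) and (2), ours is randomized, and its sublinear bounds require the samplers to be available. It outputs a policy and a value vector. It does not output a worst-case kernel, which has $AS^2$ entries.

## 5 Lower bounds

The following theorem is proved in Appendix E.

**Theorem 8.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $A\ge2$, $\lambda\ge1/2$ and $\Lambda=\log(NSA)$. Suppose that on every instance with parameters $N,S,A,\lambda$, an algorithm makes at most $Q$ queries and returns an $\epsilon$-optimal policy with probability at least $9/10$.*

*(a) In any of the six setups, if $\epsilon\le c_0$ and $S\ge C_0\Lambda$, then $Q\ge c_0SA\min\{NS/\Lambda,\ \epsilon^{-2}\}$.*

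*(b) If $q=p=\infty$, $\epsilon\le c_0H$ and $S\ge C_0H^2\Lambda$, then $Q\ge c_0SA\min\{NS/\Lambda,\ H^4\epsilon^{-2}\}$.*

Part (a) matches (3) for fixed $H$. Its proof uses $\theta=0$. So at a fixed discount factor, separable Wasserstein robustness costs only logarithmic factors over the nominal problem.

Under the hypotheses of (b) we have $H^2\le\min\{NS,M\}$, so (3) is tight in every parameter. The exponent of $H$ is then 4, compared with 3 for the sample complexity of nominal MDPs (Azar et al., 2013).

We have not determined the optimal dependence on $H$ for $q\in\{1,2\}$, or whether $\tilde O(SA\epsilon^{-2})$ is attainable in the coupled setups.

## A Proof of Proposition 1

The number of epochs, the range of $\eta$ and the bound on the steps follow directly from the algorithm.

We claim that the current policy always satisfies $F^x(v^k)\le v^k$. This holds initially because $1+\lambda H=H$. Note that $v^{k+1}\le v^k$. At a state where the policy is replaced,
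$$F^{x'}(v^{k+1})_s\le F^{x'}(v^k)_s\le U_s\le v_s^{k+1}.$$
At any other state, $F^x(v^{k+1})_s\le F^x(v^k)_s\le v_s^k=v_s^{k+1}$. This proves the claim. Iterating $F^x$ gives $0\le v^*\le v^x\le v^k\le H$.

Suppose that an epoch starts with $v^0\le v^*+u$, as the first one does. Put $u_k=u-k\eta$. For $k<K$ we have $u_k>u/2$, and hence $(1-\lambda)u_k>2\eta$. If $v^k\le v^*+u_k$, then
$$U\le F(v^k)+\eta\le v^*+\lambda u_k+\eta\le v^*+u_{k+1}.$$
In both branches of the algorithm, $v_s^{k+1}\le\max\{U_s,v_s^k-\eta\}$, so $v^{k+1}\le v^*+u_{k+1}$. Since $u_K\le u/2$, the epoch ends with $v\le v^*+u/2$. ∎

## B Proof of Proposition 2

**The sampled row problem.** Fix a row $\hat y$. Let $\pi$ be a probability vector whose support $J$ lies in the support of $\hat y$. We define a function $g^\pi$ such that $g^{\hat y}(\gamma,w)=g(\hat y;\gamma,w)$.

For $q=1$, let
$$g^\pi(\gamma,w)=\sum_j\pi_j\max\{w_j,\ \max_kw_k-2\gamma\}.\tag{5}$$
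This equals $g$ when $\pi=\hat y$, because each unit of mass either stays or moves to a maximizer of $w$ at price $2\gamma$.

For $q=2$ (with $\gamma>0$) and for $q=\infty$, define
$$\begin{aligned}q=2:&\quad e(t)=t^+/\gamma, &&\kappa_j(t)=\min\{1,(1+t/(\gamma\hat y_j))^+\};\\ q=\infty:&\quad e(t)=\theta\,\mathbf 1_{t>0}, &&\kappa_j(t)=\mathbf 1_{t>0}+(1-\theta/\hat y_j)^+\mathbf 1_{t\le0}.\end{aligned}$$
If $\hat y_j=0$, set $\kappa_j\equiv1$. Here $e$ is the added mass and $\kappa_j$ is the fraction of nominal mass that is kept. Both are nondecreasing, and $\kappa_j\in[0,1]$. Put
$$Y_j^\pi(t)=e(t)+\pi_j\kappa_j(t),\qquad \Psi^\pi(\alpha,w)=\alpha+\sum_j\int_0^{w_j-\alpha}Y_j^\pi(t)\,dt,\qquad g^\pi(\gamma,w)=\min_\alpha\Psi^\pi(\alpha,w).$$
The function $\Psi^\pi$ is jointly convex. The sum $\sum_jY_j^\pi(w_j-\alpha)$ is at least 1 for $\alpha<\min w$ and at most 1 for $\alpha>\max w$. So the minimum is attained in $[\min w,\max w]$.

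To see that $g^{\hat y}=g$, dualize the constraint $\sum_jy_j=1$ with multiplier $\alpha$, and put $t=w_j-\alpha$. For $q=2$, coordinate $j$ maximizes $ty_j-\frac\gamma2(y_j-\hat y_j)^2$ over $y_j\ge0$. For $q=\infty$, it maximizes $ty_j$ over $[(\hat y_j-\theta)^+,\hat y_j+\theta]$. In both cases $Y_j^{\hat y}(t)$ is a maximizer and the maximum is zero at $t=0$. The maximum therefore equals $\int_0^tY_j^{\hat y}$.

**Lemma 9.** *Let $\|w'-w\|_\infty\le\rho$ and $D^\pi(\gamma)=g^\pi(\gamma,w')-g^\pi(\gamma,w)$.*

*(a) $|D^\pi(\gamma)|\le\rho$.*

*(b) If $\pi$ is the empirical distribution of $m$ independent draws from $\hat y$, then for all $\gamma,t>0$,*
$$\mathbb P\big(|D^\pi(\gamma)-D^{\hat y}(\gamma)|>2\rho t\big)\le2\exp(-mt^2/2).$$

*(c) If $q=2$ and $0<\gamma\le\gamma'$, then $|D^{\hat y}(\gamma)-D^{\hat y}(\gamma')|\le4\rho(\gamma'/\gamma-1)$.*

*Proof.* We may assume $\rho>0$. For $q=1$, each maximum in (5) changes by at most $\rho$. This gives (a), and Hoeffding's inequality gives (b).

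Next suppose that $e$ and the $\kappa_j$ are continuous, as they are for $q=2$. At a minimizer $\alpha$ of $\Psi^\pi(\cdot,w)$, the vector $y^\pi(w)=(Y_j^\pi(w_j-\alpha))_j$ sums to one and is a subgradient of the convex function $g^\pi(\gamma,\cdot)$. With $w^\tau=w+\tau(w'-w)$ and $z=(w'-w)/\rho$, we obtain
$$D^\pi(\gamma)=\rho\int_0^1y^\pi(w^\tau)^\top z\,d\tau.\tag{6}$$
This proves (a).

For (b), fix $\tau$. Let $\alpha$ be the least minimizer of $\Psi^{\hat y}(\cdot,w^\tau)$ in $[\min w^\tau,\max w^\tau]$. The numbers $k_j=\kappa_j(w_j^\tau-\alpha)\in[0,1]$ do not depend on the sample. Define
$$\tilde y_j=Y_j^\pi(w_j^\tau-\alpha)=y_j^{\hat y}(w^\tau)+(\pi_j-\hat y_j)k_j.$$
The vectors $y^\pi(w^\tau)$ and $\tilde y$ differ only in the value of the multiplier. Every $Y_j^\pi$ is nondecreasing, so all coordinates of their difference have the same sign. Hence
$$\|y^\pi(w^\tau)-\tilde y\|_1=\Big|1-\sum_j\tilde y_j\Big|.\tag{7}$$
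It follows that $|(y^\pi(w^\tau)-y^{\hat y}(w^\tau))^\top z|\le|Z_1(\tau)|+|Z_2(\tau)|$, where
$$Z_1(\tau)=\sum_j(\pi_j-\hat y_j)k_j,\qquad Z_2(\tau)=\sum_j(\pi_j-\hat y_j)k_jz_j .$$
Each $Z_r(\tau)$ is a centered average of $m$ independent variables in $[-1,1]$. By Hoeffding's lemma, $\mathbb E\exp(\sigma|Z_r(\tau)|)\le2\exp(\sigma^2/(2m))$ for $\sigma>0$. By (6) and Jensen's inequality over $(r,\tau)$,
$$\mathbb E\exp\big(\sigma|D^\pi-D^{\hat y}|/(2\rho)\big)\le2\exp(\sigma^2/(2m)).$$
Markov's inequality with $\sigma=mt$ gives (b).

For $q=\infty$, replace the jump of $e$ by a linear ramp on $[0,\iota]$, and the jump of $\kappa_j$ by a linear ramp on $[-\iota,0]$. The preceding argument applies to these functions. They change $\Psi^\pi$ uniformly by at most $(S\theta+1)\iota$, so letting $\iota\to0$ gives (a) and (b).

For (c), let $y$ and $y'$ be the exact responses at $w^\tau$ for the prices $\gamma$ and $\gamma'$. Write $y'_j=(\hat y_j+t_j/\gamma')^+$ with $t_j=w_j^\tau-\alpha'$, and set $\tilde y_j=(\hat y_j+t_j/\gamma)^+$. If $y'_j=0$, then $\tilde y_j=0$. Otherwise
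$$|\tilde y_j-y'_j|\le|t_j|(1/\gamma-1/\gamma')=(\gamma'/\gamma-1)|y'_j-\hat y_j|.$$
Thus $\|\tilde y-y'\|_1\le2(\gamma'/\gamma-1)$. As in (7), $\|y-\tilde y\|_1=|1-\sum_j\tilde y_j|\le\|\tilde y-y'\|_1$. So $\|y-y'\|_1\le4(\gamma'/\gamma-1)$, and (6) gives (c). ∎

**Lemma 10.** *Let $w$ be prepared, and let $\pi_j$ and $\hat y_j$ be given for $j\in J$.*

*(a) For $q\in\{1,\infty\}$, a table of $g^\pi(\cdot,w)$ can be computed in $\tilde O(|J|)$ operations.*

*(b) For $q=2$, the values of $g^\pi(\cdot,w)$ on a sorted list $\Gamma'$ of positive prices can be computed in $\tilde O(|J|+|\Gamma'|)$ operations.*

*(c) For $q=2$, a table of $g^{\hat y}(\cdot,w)$ can be computed in $\tilde O(S)$ operations.*

*Proof.* (a) The function (5) is piecewise affine with at most $|J|$ breakpoints, which we sort. For $q=\infty$, $\Psi^\pi$ is piecewise affine in $\alpha$ with breakpoints among the $w_j$. Its value and right derivative cost $O(|J|+\log S)$, because the terms involving $e$ come from the prefix sums. Binary search over the sorted $w_j$ finds a minimizer.

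(b) Put $\omega_j=\pi_j/\hat y_j$ and $r_j(\gamma,\alpha)=\alpha-w_j-\gamma\hat y_j$. Integration gives
$$\Psi^\pi=\pi^\top w+\frac1{2\gamma}\Big[\sum_{j=1}^S((w_j-\alpha)^+)^2+\sum_{j\in J}\omega_j((\alpha-w_j)^+)^2-\sum_{j\in J}\omega_j(r_j^+)^2\Big].\tag{8}$$
Consequently
$$-\gamma\,\partial_\alpha\Psi^\pi=\sum_{j=1}^S(w_j-\alpha)^+-\sum_{j\in J}\omega_j\min\{(\alpha-w_j)^+,\gamma\hat y_j\}.$$
The right side is strictly decreasing in $\alpha\le\max w$ and nonincreasing in $\gamma$. It therefore has a unique root $\alpha(\gamma)$ in $[\min w,\max w]$, and $\alpha(\gamma)$ is nonincreasing. After sorting $J$ by $w_j$ and forming prefix sums, the first two sums in (8) and their derivatives cost $O(\log S)$.

We handle the third sum by divide and conquer. A call receives a range of prices, an interval that contains $\alpha(\gamma)$ throughout this range, and a list of *undecided* indices. For every other index of $J$, it is known that $r_j\ge0$ on the whole rectangle or that $r_j<0$ on the whole rectangle. The total contribution of these indices is passed as one quadratic polynomial in $(\gamma,\alpha)$. Initially all of $J$ is undecided.

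The call computes $\alpha_0=\alpha(\gamma_0)$ and $g^\pi(\gamma_0,w)$ at its median price $\gamma_0$. The derivative in $\alpha$ is piecewise affine, with breakpoints among the $w_j$ and the numbers $w_j+\gamma_0\hat y_j$ for undecided $j$. One sort, two binary searches and one linear equation give the root. With $n$ undecided indices this costs $\tilde O(n+1)$.

The call then recurses on the rectangle $\{\gamma<\gamma_0,\ \alpha\ge\alpha_0\}$ and on the rectangle $\{\gamma>\gamma_0,\ \alpha\le\alpha_0\}$. If $r_j(\gamma_0,\alpha_0)\ge0$, then $r_j\ge0$ throughout the first. Otherwise $r_j<0$ throughout the second. So each index is undecided in at most one call at each depth. There are $O(|\Gamma'|)$ calls and the depth is logarithmic, which proves (b).

(c) When $\pi=\hat y$, we may take $J=\{1,\dots,S\}$ and $\omega_j=1$ in (8), since the two added terms cancel when $\hat y_j=0$. The first two sums then combine into $\sum_j(w_j-\alpha)^2$. Run the recursion on $\Gamma$, and stop at any call that has no undecided index.

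In such a call, let $I$ be the set of indices with $r_j<0$. The response equals $\hat y_j+(w_j-\alpha(\gamma))/\gamma$ on $I$ and zero elsewhere. It sums to one, so $I\neq\emptyset$. The bracket in (8) is a known quadratic polynomial in which $\alpha^2$ has coefficient $|I|>0$. Minimizing it over $\alpha$ gives, in constant time, a formula $a_0+a_1\gamma+a_2/\gamma$ for $g^{\hat y}$ on the whole range. Median prices of the other calls form singleton pieces.

At each depth at most $S$ calls have an undecided index, and the depth is $O(\log|\Gamma|)$. The time and the number of pieces are thus $\tilde O(S)$. ∎

**Proof of Proposition 2.** For (a), apply Lemma 10 with $\pi=\hat y$ to each of the $N$ rows and average the tables.

For (b), let $D_i$ be the exact increment for row $i$. For $l\ge0$, we build a random table $\hat D_i^l$. Draw $m=2^l$ states from row $i$, read their probabilities, and let $\pi$ be their empirical distribution. For $q\in\{1,\infty\}$, take the table of $D^\pi$. For $q=2$, compute $D^\pi$ at the $\tilde O(m)$ prices $\gamma_-(1+1/m)^k\le\gamma_+$, and extend it to $\Gamma$ by rounding the price down. By Lemma 10 this takes $\tilde O(2^l)$ operations.

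Let $\|\cdot\|_{\psi_2}$ be the subgaussian norm. Lemma 9 gives, for every $i$ and every $\gamma\in\Gamma$,
$$|\hat D_i^l(\gamma)|\le\rho,\qquad\|\hat D_i^l(\gamma)-D_i(\gamma)\|_{\psi_2}\le C\rho2^{-l/2}.\tag{9}$$
Put $\hat D_i^{-1}=0$. Let $X_l=\hat D_i^l-\hat D_i^{l-1}$, where $i$ is uniform and is the same in both terms. By (9), $\|X_l(\gamma)\|_{\psi_2}\le C\rho2^{-l/2}$. Our estimator is
$$\hat D=\sum_{l=0}^L\ \frac1{2^{L-l}}\sum_{k=1}^{2^{L-l}}X_{l,k},$$
where the $X_{l,k}$ are independent and $X_{l,k}$ has the law of $X_l$. It is formed as one table in $\tilde O(2^L)$ operations.

The expectation telescopes to $\frac1N\sum_i\mathbb E\hat D_i^L$, which is within $C\rho2^{-L/2}$ of the target. Centering increases a subgaussian norm by at most a constant factor. Squared subgaussian norms of independent centered variables add, up to a constant factor (Vershynin, 2018, Section 2.6). Therefore
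$$\|\hat D(\gamma)-\mathbb E\hat D(\gamma)\|_{\psi_2}^2\le C\sum_{l=0}^L\frac{\rho^22^{-l}}{2^{L-l}}=C(L+1)\rho^22^{-L}.$$
Take the least $L\ge0$ with $2^L\ge C(L+1)(\rho/\zeta)^2\log(2|\Gamma|/\delta)$, for $C$ large enough. Then $2^L=\tilde O(1+\rho^2/\zeta^2)$, and a union bound over $\Gamma$ proves (b). ∎

## C Proof of Proposition 4

Fix $s$, drop it from the notation, and put $w=\lambda v$. If $q=\infty$, then $F(v)_s=\min_a(c_a+G_a)$. We return an action with the smallest estimate, and let $U_s$ be that estimate plus $\xi$. From now on $q\in\{1,2\}$.

**Lemma 11.** *Let $\varphi$ be continuous and convex on a compact interval, and suppose it can be evaluated within $\xi$. Using $2R$ evaluations, one can find a subinterval, shorter by a factor $(2/3)^R$, on which the minimum of $\varphi$ is at most $\min\varphi+2R\xi$.*

*Proof.* Evaluate $\varphi$ at the trisection points $t_1<t_2$, and discard the outer third next to the larger estimate. Suppose this is the right third, so that $\varphi(t_2)\ge\varphi(t_1)-2\xi$. By convexity, $\varphi\ge\varphi(t_2)-2\xi$ on the discarded third. The minimum thus rises by at most $2\xi$. Repeat $R$ times. ∎

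Define the value of giving budget $\beta$ to action $a$:
$$\phi_a(\beta)=c_a+\max\Big\{\frac1N\sum_iy_i^\top w:\ y_i\in\Delta(S),\ \frac1N\sum_i\frac1q\|y_i-\hat y_{i,a}\|_q^q\le\beta\Big\}.$$
It is continuous, concave and nondecreasing. By the minimax theorem, $\phi_a(\beta)=\inf_{\gamma\ge0}\,[c_a+G_a(\gamma)+\gamma\beta]$.

**Lemma 12.** *Let $R=\lceil\log_{3/2}(\gamma_+/\xi)\rceil$, $\xi'=(4R+7)\xi$ and $\beta\in[0,2A]$. With $O(R)$ evaluations of $G_a$ on $\Gamma$ within $\xi$, one can find $\gamma>0$ and $\tilde\phi_a(\beta)$ such that*
$$\phi_a(\beta)\le c_a+G_a(\gamma)+\gamma\beta\le\tilde\phi_a(\beta)\le\phi_a(\beta)+\xi'.$$

*Proof.* The function $G_a$ is convex, nonincreasing and 2-Lipschitz, with values in $[0,H]$. For $0<\gamma\le\gamma'\le(1+\xi/H)\gamma$, convexity gives
$$0\le G_a(\gamma)-G_a(\gamma')\le(\xi/H)(G_a(0)-G_a(\gamma))\le\xi.$$
By rounding down to $\Gamma$, we can thus evaluate $\varphi(\gamma)=c_a+G_a(\gamma)+\gamma\beta$ within $2\xi$ on $[\gamma_-,\gamma_+]$.

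Restricting to this interval raises the infimum by at most $\xi$. At the left end, this holds because $\gamma_-\beta\le\xi$. At the right end, $G_a$ is never below the nominal value $\frac1N\sum_i\hat y_{i,a}^\top w$. For $q=1$, $G_a(\gamma_+)$ equals that value. For $q=2$, it exceeds that value by at most $\|w\|_2^2/(2\gamma_+)\le\xi$.

Lemma 11 gives an interval of length at most $\xi$, at a loss of $4R\xi$. Taking its left endpoint $\gamma$ loses at most $2\xi$ more. Let $\tilde\phi_a(\beta)$ be the estimate of $\varphi(\gamma)$ plus $2\xi$, so that $\varphi(\gamma)\le\tilde\phi_a(\beta)\le\varphi(\gamma)+4\xi$. ∎

**Dividing the budget.** Let $b=\min\{\theta^q/q,2A\}>0$; no kernel uses a total budget above $2A$. By the minimax theorem, $F(v)_s=V(b)$, where
$$V(b')=\max\Big\{\min_a\phi_a(\beta_a):\ \beta\ge0,\ \sum_a\beta_a\le b'\Big\}.$$
The function $V$ is concave with values in $[0,H]$, so $V((1+\xi/H)b)\le V(b)+\xi$.

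Let $n=\lceil AH/\xi\rceil$. To test a level $z$, find for each action an integer $k_a\in\{-1,\dots,n\}$ such that

- $\tilde\phi_a(k_ab/n)\le z$, unless $k_a=-1$;
- $\tilde\phi_a((k_a+1)b/n)>z$, unless $k_a=n$.

Bisection finds such an integer even if $\tilde\phi_a$ is not monotone, because it maintains the two inequalities at the ends of its current interval. Let $I=\{a:k_a\ge0\}$. There are two cases.

*Case 1: $\sum_{a\in I}k_a\ge n$.* For $a\in I$, let $\gamma_a$ be the price returned with $\tilde\phi_a(k_ab/n)$. Choose $x'_a\propto1/\gamma_a$ on $I$ and $x'_a=0$ elsewhere. Any $y\in\mathbb B_s$ is attained with budgets $\beta_a\ge0$ that satisfy $\sum_a\beta_a\le b$. For $a\in I$,
$$c_a+y_a^\top w\le c_a+G_a(\gamma_a)+\gamma_a\beta_a\le z+\gamma_a(\beta_a-k_ab/n).$$
Averaging with the weights $x'_a$ gives $F^{x'}(v)_s\le z$.

*Case 2: $\sum_{a\in I}k_a<n$.* Then every $k_a<n$. The budgets $\beta_a=(k_a+1)b/n$ sum to at most $(1+\xi/H)b$, and $\phi_a(\beta_a)>z-\xi'$ for all $a$. Hence $F(v)_s\ge z-\xi'-\xi$.

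Now bisect on $z\in[0,H]$, lowering the upper end in Case 1 and raising the lower end in Case 2. The conclusions of the two cases hold trivially at the initial ends $H$ and $0$. When the interval has length at most $\xi$, return its upper end $U_s$ and the associated policy. Then
$$F^{x'}(v)_s\le U_s\le F(v)_s+(4R+9)\xi\le F(v)_s+\eta$$
by the choice of $\xi$. The cost is $\tilde O(A)$ per state. ∎

## D Proof of Proposition 5

Prepare $w=\lambda v$ and fix $s$. Divide $c$ and $w$ by $H$, so that all payoffs $c_a+y^\top w$ lie in $[0,1]$, and scale $F$ accordingly. Put $\nu=\eta/(CH)$ with $C$ large. It suffices to reach accuracy $O(\nu)$.

For $q\in\{1,2\}$, let $\phi_{ia}$ be the function $\phi_a$ of Appendix C for the single row $\hat y_{i,a}$. For $q=\infty$, let $\phi_{ia}(\beta)$ be $c_a$ plus the value $g$ of this row at radius $\beta$. These functions are continuous, concave and nondecreasing, with values in $[0,1]$.

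**Evaluating a row.** We have two ways to evaluate $\phi_{ia}$ to accuracy $\nu$ divided by any polylogarithmic factor.

- *Without preprocessing,* one evaluation costs $\tilde O(\min\{S,\nu^{-2}\})$. Use Proposition 2 with $N=1$, taking the increment from $0$, and then Lemma 12 if $q\le2$.
- *After $\tilde O(S)$ preprocessing of the row,* one evaluation costs $\tilde O(1)$. For $q\le2$, store the exact table and use Lemma 12. For $q=\infty$, we have
$$\Psi^{\hat y}=\hat y^\top w+\beta\sum_j(w_j-\alpha)^++\sum_j\min\{\hat y_j,\beta\}(\alpha-w_j)^+ .$$
A two-dimensional range tree on the points $(w_j,\hat y_j)$ stores sums of $1,w_j,\hat y_j,w_j\hat y_j$. It gives this value and its right derivative in $\alpha$ in $\tilde O(1)$ operations, and binary search gives the minimum.

In the analysis we replace any failed random evaluation by the exact value. By a union bound, this changes the run with probability at most $\delta/(2S)$.

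**A convex formulation.** Let $\mathcal Z=\Delta(A)\times[\nu,1]$, with points $z=(x,\mu)$. With $b$ as in Appendix C, define
$$\Phi_i(z)=\begin{cases}\max\{\sum_ax_a\phi_{ia}(\beta_a):\ \beta\ge0,\ \sum_a\beta_a\le b\},&p=\infty,\\[2pt] \max_{r\ge0}\ \sum_ax_a\phi_{ia}(\theta r)+\mu(1-r),&(q,p)=(\infty,1).\end{cases}$$
Each $\Phi_i$ is convex with values in $[0,2]$. Their average $\Phi$ satisfies
$$F^x(v)_s\le\Phi(x,\mu),\qquad\min_{\mathcal Z}\Phi\le F(v)_s+\nu.\tag{10}$$
For $p=\infty$ this holds because $\Phi(x,\mu)=F^x(v)_s$. In the other case, Lagrangian duality gives $F^x(v)_s=\min_{\mu\ge0}\Phi(x,\mu)$. Values $\mu>1$ are never optimal, since $\Phi(x,\mu)\ge\mu$ and $\Phi(x,0)\le1$. Raising a smaller multiplier to $\nu$ costs at most $\nu$.

**Approximate responses.** Given $i$ and $z$, we find an $O(\nu)$-maximizer in the definition of $\Phi_i(z)$ with $\tilde O(A)$ row evaluations.

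For $(q,p)=(\infty,1)$, a maximizer lies in $[0,1/\mu]$. Apply Lemma 11 to the negative of the objective until the interval has length at most $\nu$. Take the right endpoint, which loses at most $\nu$ because the $\phi_{ia}$ are nondecreasing. Note that $|\mu(1-r)|\le1$.

For $p=\infty$ and $\tau\in(0,2]$, apply Lemma 11 in the same way to each function $x_a\phi_{ia}(\beta_a)-\tau\beta_a/b$ on $[0,b]$. Stop at length $b\nu/A$ and take the right endpoint. Evaluation errors are multiplied by $x_a$, so we can make the loss for action $a$ at most $x_a\nu+2\nu/A$. The resulting vector $\beta(\tau)$ maximizes
$$\sum_a\big[x_a\phi_{ia}(\beta_a)-\tau\beta_a/b\big]$$
over $[0,b]^A$ within $3\nu$. Comparison with $\beta=0$ shows that $\beta(2)$ has total at most $b$. Set $\beta(0)=(b,\dots,b)$.

Bisection gives $\tau_1<\tau_2\le\tau_1+\nu/A$ such that $\beta(\tau_1)$ has total at least $b$ and $\beta(\tau_2)$ has total at most $b$. Both vectors are $4\nu$-optimal at the price $\tau_2$. By concavity, so is their convex combination of total $b$. This combination is therefore a $4\nu$-maximizer for $\Phi_i(z)$.

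In either case, fix the response just found and replace the values $\phi_{ia}$ by lower estimates in $[0,1]$ with error $O(\nu)$. The objective becomes an affine function $\ell$ of $(x,\mu)$ with
$$\ell\le\Phi_i\ \text{ on }\mathcal Z,\qquad\ell(z)\ge\Phi_i(z)-O(\nu).\tag{11}$$

**The first two bounds.** We use an online-to-batch argument (Cesa-Bianchi et al., 2004). In round $t=1,\dots,T$, draw $i_t$ uniformly and compute $\ell_t$ as in (11) at the current point $z_t=(x_t,\mu_t)$. Update $x_t$ by exponential weights, whose regret for losses in $[0,1]$ is $O(\sqrt{T\log(2A)})$ (Freund and Schapire, 1997).

Let $d_t$ be the coefficient of $\mu$ in $\ell_t$, so that $|\mu_td_t|\le1$. Start from $\mu_1=1$, and let $\sigma=T^{-1/2}\le1/2$. Define $\mu'$ by $1/\mu'=1/\mu_t+\sigma d_t$, and let $\mu_{t+1}$ be its projection on $[\nu,1]$. For a comparator $\mu\in[\nu,1]$, put $B_t=\mu/\mu_t-1-\log(\mu/\mu_t)\ge0$. Projection does not increase this quantity, so
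$$B_{t+1}-B_t\le\sigma d_t\mu-\log(1+\sigma d_t\mu_t)\le\sigma d_t(\mu-\mu_t)+\sigma^2.$$
Summing gives $\sum_td_t(\mu_t-\mu)\le\sqrt T(1+\log(1/\nu))$.

Let $z^*$ minimize $\Phi$ on $\mathcal Z$. Let $\bar z=(\bar x,\bar\mu)$ be the average iterate and $\bar\ell=\frac1T\sum_t\ell_t(z_t)$. For a suitable $T=\tilde O(\nu^{-2})$, with probability at least $1-\delta/(2S)$,
$$\Phi(\bar z)\le\frac1T\sum_t\Phi(z_t)\le\bar\ell+O(\nu)\le\frac1T\sum_t\Phi_{i_t}(z^*)+O(\nu)\le\Phi(z^*)+O(\nu).$$
The four steps use convexity, Azuma's inequality with (11), the regret bounds with (11), and Hoeffding's inequality. By (10), $\bar x$ and $\bar\ell$ plus a fixed multiple of $\nu$ form the required update. The cost per state is $\tilde O(A\nu^{-2}\min\{S,\nu^{-2}\})$.

**The third bound.** Preprocess all rows at $s$ in $\tilde O(NAS)$ operations. Averaging (11) over $i$ then gives, in $\tilde O(NA)$ operations, an affine $\ell\le\Phi$ with $\ell(z)\ge\Phi(z)-O(\nu)$.

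We use the cutting plane method of Lee et al. (2015). Given a separation oracle for a convex set $\mathcal K\subseteq[-1,1]^d$, it either queries a point of $\mathcal K$ or certifies that $\mathcal K$ contains no ball of radius $r$. In expectation it uses $O(d\log(d/r))$ oracle calls and $O(d^3\log^{O(1)}(d/r))$ other operations.

Drop one coordinate of $x$, so that $\mathcal Z$ is a convex body in dimension $d=A$. For a level $t$, let $\mathcal K=\{z\in\mathcal Z:\Phi(z)\le t\}$. A query outside $\mathcal Z$ is separated by a violated constraint. At a query $z\in\mathcal Z$, compute $\ell$. If $\ell(z)>t$, then $\ell$ separates $z$ from $\mathcal K$. Otherwise we stop, knowing that $\Phi(z)\le t+O(\nu)$.

If $t\ge\Phi(z^*)+\nu$, then $\mathcal K$ contains $z^*+\frac\nu2(\mathcal Z-z^*)$, and hence a ball of radius $r=\Omega(\nu/A)$. In that case the run must stop at such a point $z$. Bisection on $t\in[0,2]$ therefore gives a point $z$ and an upper bound on $\Phi(z)$ that is at most $\Phi(z^*)+O(\nu)$. By (10), this is the required update. Restarting long runs turns the expected cost into a high-probability bound of $\tilde O(NAS+NA^2+A^3)$ per state. ∎

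## E Proof of Theorem 8

Put $h=1$ in case (a) and $h=H$ in case (b). Let $m=\lfloor S/6\rfloor$, $n=4m$ and
$$\beta=C_1\max\{\epsilon/h^2,\ \sqrt{\Lambda/(NS)}\},$$
where $C_1\ge32000$ is a large constant. For $c_0$ small and $C_0$ large, we have $\beta\le1/(16h)$ and $n\ge h^2$. The radius is $\theta=0$ in case (a) and $\theta=1/n$ in case (b).

**The instance.** There are $m$ *decision* states and $m$ *bad* states. The remaining states, at least $n$ of them, are *good*. The cost is 1 in bad states and 0 elsewhere. Nominally, each good state is absorbing and each bad state moves to a uniform decision state.

Each row at a decision state is encoded by $n$ bits. Bit $j$ places mass $1/n$ on good state $j$ if it equals 1, and on bad state $\lceil j/4\rceil$ otherwise. Any query can be answered by reading at most four bits.

For each decision state $s$, draw an action $a_s^*$ uniformly and independently. Given these actions, all bits are independent. They have mean $p_0=\frac12+\frac1{8h}$, except that the bits of the pairs $(s,a_s^*)$ have mean $p_0+\beta$. Let $p_{isa}$ be the fraction of ones in a row, and let $\bar p_{sa}$ be its average over $i$. By Hoeffding's inequality and a union bound, with probability at least $0.99$,
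$$\tfrac12\le p_{isa}\le\tfrac12+\tfrac1{4h}\quad\text{for all }i,s,a,\qquad\bar p_{sa_s^*}-\bar p_{sa}\ge\beta/2\quad\text{for all }s\text{ and }a\ne a_s^*.\tag{12}$$

**The cost of wrong actions.** Assume (12). For a policy $x$, let $W=\frac1m\sum_s(1-x_{sa_s^*})$, where the sum is over decision states. We show that
$$\|v^x-v^*\|_\infty\ge\beta h^2W/3200.\tag{13}$$

All bad states have the same optimal value $v_B\ge1$. This is the largest value, since the other states have zero cost. Each good state has value $v_G=\lambda((1-\theta)v_G+\theta v_B)$. Thus $v_G=0$ in case (a), and $v_G\le\theta H^2\le1$ in case (b). A decision state has value at least $\lambda((1-\theta)\min v^*+\theta v_B)$, because its nominal rows put mass at least $1/4\ge\theta$ on bad states. It follows that $\min v^*=v_G$.

We fix a best response of nature to $v^*$, row by row. In case (a) it is the nominal kernel. In case (b) we choose it as follows.

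- At a decision state, add $\theta$ to every bad state and every decision state, and remove the total $2m\theta=1/2$ from the good states. This is feasible by (12). It is optimal because every non-good coordinate reaches its upper bound.
- At a bad state, choose a best response with no mass on good states. One exists because good states have the lowest value and the upper bounds of the other coordinates sum to more than one. Every feasible row leaves at least $3\theta$ on each decision state.

Let $P$ be the transition matrix of $x$ against this response, and put $f=c+\lambda Pv^*-v^*=F^x(v^*)-v^*\ge0$. Since $v^x\ge c+\lambda Pv^x$,
$$v^x-v^*\ge(I-\lambda P)^{-1}f.$$
At a decision state, the payoff of action $a$ is a constant minus $\lambda\bar p_{sa}(v_B-v_G)$. Hence
$$f_s\ge\tfrac\beta4(v_B-v_G)(1-x_{sa_s^*}).\tag{14}$$

In case (a), one step from a bad state gives a loss of at least $\beta W/8$, which proves (13).

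In case (b), a step from any non-good state reaches each decision state with probability at least $1/(4m)$. It reaches the good states with probability at most $1/(4H)$. Let $f'\ge0$ be any vector, with average $\bar f'$ over the decision states. At a bad state, for every policy,
$$(I-\lambda P)^{-1}f'\ \ge\ \sum_{t\ge1}\lambda^t\Big(1-\frac1{4H}\Big)^{t-1}\frac{\bar f'}4\ \ge\ \frac H{10}\bar f'.\tag{15}$$
For an optimal policy, $v^*-c=(I-\lambda P)^{-1}\lambda Pc$, and $\lambda Pc\ge1/8$ on decision states. So (15) gives $v_B\ge1+H/80$, and therefore $v_B-v_G\ge H/80$. Applying (15) to $f$ and using (14) proves (13).

By (13) and the choice of $\beta$, an $\epsilon$-optimal policy has $W\le1/10$ whenever (12) holds. The output of the algorithm therefore satisfies
$$\mathbb E[1-W]\ge0.89\cdot0.9>0.8.\tag{16}$$

**Counting queries.** We use the change-of-measure argument of Auer et al. (2002). The algorithm reads at most $4Q$ bits. With $Q_0=40Q/m$, at most $m/10$ decision states have more than $Q_0$ of their bits read.

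Fix a decision state $s$, and stop the run if it is about to read more than $Q_0$ bits of $s$. Let $X_a=x_{sa}$ if the run finishes, and $X_a=0$ otherwise. Let $n_a$ be the number of distinct bits of $(s,a)$ that are read, so that $\sum_an_a\le Q_0$.

Let $\mathbb P_a$ be the law of the stopped run given $a_s^*=a$. Let $\mathbb P_0$ be its law when all bits of $s$ have mean $p_0$. Since $\frac12\le p_0+\beta\le\frac{11}{16}$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le5\beta^2\,\mathbb E_0n_a$. Pinsker's inequality and the Cauchy–Schwarz inequality give
$$\frac1A\sum_a\mathbb E_aX_a\le\frac1A+\sqrt{\frac{5\beta^2Q_0}{2A}}.$$
Averaging over $s$, and using $A\ge2$ and (16), we obtain
$$0.8<\frac1{10}+\frac12+\sqrt{\frac{100\beta^2Q}{mA}}.$$
Hence $Q\ge mA/(2500\beta^2)$. Substituting the value of $\beta$ proves both (a) and (b). ∎
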